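# Pairwise Perturbations Break Learnability in Adversarial Metric Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In adversarial metric learning, an attacker may perturb both members of a test pair. Existing analyses treat this as a technical complication. We show that it is a statistical barrier. Consider classes of finite graph VC dimension, the condition that governs pairwise learning on clean data. If only one member of the pair is perturbed, we prove that every such class is agnostically learnable, although excess risk $\epsilon$ can require $\exp(\epsilon^{-\Omega(1)})$ samples. If both are perturbed, learnability fails. For any sample size and any $\ell_r$ attack, we construct Lipschitz metrics of graph VC dimension at most three on $K$ equiprobable classes. One of them has no false rejections and a false acceptance rate of about $1/\sqrt K$, yet no algorithm does appreciably better than a constant prediction. A matching algorithm shows that the best achievable approximation factor is $(1+o(1))\sqrt K$. It also attains the rate $\tilde O(1/n)$ in the realizable case, for every attack and any number of classes.

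## 1 Introduction

A learned metric compares two inputs, and an adversary may control both [Huai *et al.*, 2022]. Wen *et al.* [2023] proved the first generalization bounds for this setting and named the joint perturbation of a pair as one of its two main difficulties. Their bounds nevertheless have the same form as those for a single perturbed sample. This leaves a basic question open: is a pairwise perturbation really harder to learn against, or only harder to analyze?

Two lines of work suggest that it should be harmless. In binary classification, robustness has no distribution-free statistical cost: every VC class is robustly learnable [Montasser *et al.*, 2019], at the rates of ordinary learning [Montasser, 2026; Hanneke and Shaeiri, 2026]. In pairwise learning on clean data, generalization follows once the class has small VC dimension whenever one argument is held fixed [Livni and Mansour, 2019; Coregliano and Malliaris, 2024]. This quantity is the *graph VC dimension*. One would expect the two theories to combine.

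We show that they do not. Two things make this difficult to prove. First, a learner can compare a test point with labelled training points and so decode it robustly, and a lower bound must survive every improper strategy of this kind. Second, the hard class must stay simple around every point, including perturbed points that never occur in the data. We handle both with high-dimensional pseudomanifolds that have no short induced cycles. Our contributions are as follows.

- **Impossibility.** Under pairwise $\ell_r$ perturbations, graph VC dimension three does not permit even weak agnostic learning (Theorem 1).
- **The sharp price.** An anchor-based algorithm approximates the optimal risk with an $\tilde O(1/n)$ remainder (Theorem 2). For the balanced verification error on $K$ equiprobable classes, the optimal factor is $(1+o(1))\sqrt K$, and it is within $1$ of $\sqrt K$ for infinitely many $K$ (Corollary 1).
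- **The cause.** If only one sample is perturbed, every class of finite graph VC dimension is learnable with factor one (Theorem 3). The worst-case sample complexity is exponential in a power of $1/\epsilon$ (Theorem 4).

| Perturbed object | Task | Reference | Capacity | Samples for excess risk $\epsilon$ |
|---|---|---|---|---|
| Single sample | Classification | Hanneke and Shaeiri (2026) | VC dimension $d$ | $O(d/\epsilon^2)$ |
| Sample pair | Metric learning | Wen et al. (2023) | Weight norms, input dimension | $\tilde O(1/\epsilon^2)$ |
| None | Pairwise learning | Livni and Mansour (2019) | Graph VC dimension $d$ | $\tilde O(d/\epsilon^2)$ |
| Single sample | Metric learning | Theorems 3 and 4 | Fixed graph VC dimension | $\exp(\epsilon^{-\Theta(1)})$ |
| Sample pair | Metric learning | Theorem 1 | Graph VC dimension $\le3$ | No finite bound |

Table 1: Agnostic sample complexity under different perturbations.

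## 2 Related Work

**Adversarial Generalization.** Uniform convergence of the adversarial loss has been studied for norm-bounded predictors [Yin *et al.*, 2019; Mustafa *et al.*, 2022; Xiao *et al.*, 2024], for ranking [Mo *et al.*, 2022], and for linear and deep metrics [Wen *et al.*, 2023]. These bounds concern particular models and do not decide what an arbitrary learner can achieve.

**Robust PAC Learning.** Hanneke and Shaeiri [2026] obtain optimal rates for all VC classes and all attacks. Their theorem applies to metric learning if a pair is treated as one input. The bound then involves the VC dimension of the class on pairs, which can be infinite when the graph VC dimension is one. Our lower bound matches indistinguishable samples in the spirit of the global one-inclusion graph [Montasser *et al.*, 2022].

**Pairwise Learning.** A sample of $n$ points supplies all $n^2$ pairs, so the relevant capacity is smaller than the VC dimension on pairs. Livni and Mansour [2019] introduced the graph VC dimension and proved that it controls uniform convergence. Coregliano and Malliaris [2024] showed that the corresponding slicewise dimension characterizes agnostic learnability in their high-arity model. Neither work considers test-time attacks.

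## 3 Preliminaries

This section fixes the model and records the pointwise tool used in both upper bounds.

### 3.1 Notations

We write $[n]=\{1,\dots,n\}$, and $C$ denotes a universal constant. In a graph, $a\simeq b$ means that $a$ and $b$ are equal or adjacent, and $N[a]=\{b:b\simeq a\}$. We make the customary measurability assumptions. All distributions in the lower bounds have finite support.

### 3.2 Adversarial Metric Learning

Let $P$ be a distribution on $\mathcal X\times\mathcal Y$, where the set $\mathcal Y$ of classes is countable. A hypothesis class $\mathcal H$ consists of symmetric functions $h:\mathcal X^2\to\{0,1\}$, with $1$ meaning "same class". An embedding $f$ induces the hypothesis
$$h(x,x')=\mathbf 1[\|f(x)-f(x')\|_2^2\le1].$$
An attack assigns to each $x$ a set $\mathcal U(x)\ni x$. The $\ell_r$ attack of radius $\rho$ is $\mathcal U(x)=\{z:\|z-x\|_r\le\rho\}$.

Fix a weight $\lambda\in(0,1]$ for false acceptances, and for $t\in[0,1]$ let
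$$\ell(t,y,y')=(1-t)\mathbf 1[y=y']+\lambda t\,\mathbf 1[y\ne y'].$$
For an independent *query* $(x,y)\sim P$ and *gallery point* $(x',y')\sim P$, the single-sample and pairwise adversarial risks are
$$\mathcal E_1(h)=\mathbb E\sup_{z\in\mathcal U(x)}\ell(h(z,x'),y,y'),\qquad
\mathcal E_2(h)=\mathbb E\sup_{z\in\mathcal U(x),\,z'\in\mathcal U(x')}\ell(h(z,z'),y,y').$$
Put $\mathrm{opt}_i=\inf_{h\in\mathcal H}\mathcal E_i(h)$, so that $\mathrm{opt}_1\le\mathrm{opt}_2$.

For $\lambda=1$, $\mathcal E_2$ is the risk of Wen *et al.* [2023] with the 0–1 loss. For $K$ equiprobable classes and $\lambda=1/(K-1)$, the quantity $K\mathcal E_2$ is the false rejection rate plus the false acceptance rate under attack. We call it the *balanced error*. It equals $1$ for both constant predictors.

A learner knows $\mathcal H$, $\mathcal U$ and $\lambda$, and receives $n$ clean independent examples with their classes. It may randomize and may output any function $\hat h:\mathcal X^2\to\{0,1\}$.

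**Definition 1** (Graph VC dimension [Livni and Mansour, 2019])**.** *Let $\mathcal H_x=\{h(\cdot,x):h\in\mathcal H\}$. Then $\mathrm{gVC}(\mathcal H)=\sup_{x\in\mathcal X}\mathrm{VC}(\mathcal H_x)$.*

Throughout, $d\ge1$ is an upper bound on $\mathrm{gVC}(\mathcal H)$. By Sauer's lemma, each $\mathcal H_x$ has at most $(k+1)^d$ patterns on $k$ points.

**Definition 2** (Optimal factor)**.** *A factor $\tau\geq0$ is achievable if for every $d$ there is a sequence $\epsilon_n\to0$ such that every $(\mathcal H,\mathcal U)$ with $\mathrm{gVC}(\mathcal H)\le d$ admits a learner with*
$$\mathbb E\,\mathcal E_2(\hat h)\le\tau\cdot\mathrm{opt}_2+\epsilon_n\quad\text{for all }P.$$
*Let $\tau(\lambda)$ be the infimum of achievable factors. Let $\tau_K$ be the same infimum when $\lambda=1/(K-1)$ and $P$ has $K$ equiprobable classes.*

For $g:\mathcal X\to[0,1]$ and a class $c$, define the one-versus-rest loss and risk
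$$\varphi_c(g;x,y)=\sup_{z\in\mathcal U(x)}\ell(g(z),y,c),\qquad\Phi_c(g)=\mathbb E\,\varphi_c(g;x,y).$$
Then $\mathcal E_1(h)=\mathbb E\,\Phi_{y'}(h(\cdot,x'))$. Given $n+1$ examples and a uniformly random subset $T\subseteq[n+1]$, let
$$\hat\Phi_c(g)=\frac2{n+1}\sum_{i\in T}\varphi_c(g;x_i,y_i).$$
For a finitely supported distribution $\eta$ on classes, let $\varphi_\eta,\Phi_\eta,\hat\Phi_\eta$ be the $\eta$-averages of these quantities.

**Lemma 1.** *Let $\mathcal G$ be the pointwise closed convex hull of $\mathcal H_{x'_1}\cup\dots\cup\mathcal H_{x'_m}$. For every $\eta$, there is a randomized rule mapping $n$ examples to $\hat g:\mathcal X\to\{0,1\}$ such that, for all $\theta\in(0,1]$,*
$$\mathbb E\,\Phi_\eta(\hat g)\le(1+\theta)\,\mathbb E\min_{g\in\mathcal G}\hat\Phi_\eta(g)+\frac{10\ln(m(2n+3)^d)}{\theta(n+1)}.$$
*Moreover, $\mathbb E\min_{\mathcal G}\hat\Phi_\eta\le\inf_{\mathcal G}\Phi_\eta$.*

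The rule is the binomial bagging of Hanneke and Shaeiri [2026], and the leave-one-out argument is theirs. Appendix A proves the weighted form that we need.

## 4 The Learnability of Adversarial Metric Learning

We first prove the impossibility result, then match it with an algorithm, and finally show that the impossibility disappears when only one sample is perturbed.

### 4.1 Pairwise Perturbations

Let a graph $\Gamma$ on $[K]$ record which classes can impersonate each other. A good metric needs to give up only pairs of adjacent classes. The next lemma shows that a learner can also be made to pay for pairs at distance two.

**Lemma 2.** *Let $\pi$ be a distribution on $[K]$. Let $\mu$ be a nonnegative measure, of total mass $|\mu|$, on triples $(c,c_1,c_2)$ with $c_1\ne c_2$ and $c_1\simeq c\simeq c_2$ in $\Gamma$. Suppose that*
$$\sum_{c_1,c_2}\mu(c,c_1,c_2)\le\pi_c^2,\qquad\sum_c\mu(c,c_1,c_2)\le\lambda\pi_{c_1}\pi_{c_2}.\tag{1}$$
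*Fix $n\geq1$, $\delta>0$, $r\in[1,\infty]$ and $\rho>0$. There are a Lipschitz feature map $\phi$ on a finite-dimensional real space, finitely many embeddings $f_v=W_v\phi$, and distributions $P_v$ with class probabilities $\pi$, such that under the pairwise $\ell_r$ attack of radius $\rho$:*

1. *the induced class $\mathcal H=\{h_v\}$ has $\mathrm{gVC}(\mathcal H)\le3$;*
2. *under $P_v$, $h_v$ is robustly correct on every pair whose classes are equal or nonadjacent;*
3. *every learner with $n$ examples has $\mathbb E\,\mathcal E_2(\hat h)\ge(1-\delta)|\mu|$ under some $P_v$.*

The proof is in Appendix B. A sparse graph of diameter two now gives our main result.

**Theorem 1.** *Let $q$ be a prime power and $K=q^2+q+1$. For every $n$, every $\delta>0$ and every $\ell_r$ attack of positive radius, there is a finite class $\mathcal H$, induced by Lipschitz embeddings, with $\mathrm{gVC}(\mathcal H)\le3$ and the following property. For every learner with $n$ examples, there is a distribution with $K$ equiprobable classes such that, under pairwise perturbations,*

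- *some $h\in\mathcal H$ has false rejection rate $0$ and false acceptance rate at most $1/q$;*
- *the learner has expected balanced error at least $1-\delta$.*

The proof is in Appendix B.5.

**Remark 1.** The dimension of the input space grows with $n$. A single class that defeats every sample size is obtained by taking the disjoint union of the domains, choosing a hypothesis freely on each, and predicting $0$ across domains. Its graph VC dimension is still at most three.

**Remark 2.** The failure is not specific to adversarial training, since the theorem covers every algorithm. It is consistent with Wen *et al.* [2023], whose bounds depend on weight norms and the input dimension. It shows that some dependence beyond the graph VC dimension is unavoidable.

### 4.2 Optimistic Bounds

Let $A=1+\sqrt{1+1/\lambda}$. Split $3n$ examples into three equal parts.

1. For each class $c$ in the first part, take its first example $x_c$ as an anchor.
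2. On the second part, apply Lemma 1 to $\mathcal H_{x_c}$, with $\eta$ concentrated on $c$, to obtain $g_c$.
3. Keep $c$ if the mean of $A\varphi_c(g_c;x,y)-\mathbf 1[y=c]$ on the third part is negative.

Output $\hat h(z,z')=1$ if and only if $g_c(z)=g_c(z')=1$ for some kept class $c$. The anchors play the role of pivots in correlation clustering [Ailon *et al.*, 2008].

**Theorem 2.** *For every attack, every distribution and every $\theta\in(0,1]$, this learner satisfies*
$$\mathbb E\,\mathcal E_2(\hat h)\le(1+\theta)A\cdot\mathrm{opt}_1+\frac{CA^2d\ln(2n)}{\theta n}.$$

Combining Theorem 2 with Lemma 2 determines the price of pairwise perturbations.

**Corollary 1.** *If $K=q^2+q+1$ for a prime power $q$, then*
$$\sqrt K-1\le\tau_K\le\sqrt K+1.$$
*In general $\tau_K=(1+o(1))\sqrt K$, and $A/2\le\tau(\lambda)\le A$ for every $\lambda$. For the 0–1 loss, no factor below $1.1$ is achievable, even with three classes.*

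Both proofs are in Appendix C.

**Remark 3.** There is a sharp threshold at $1/\sqrt K$. If the optimal balanced error is below $1/(\sqrt K+1)$, enough data always beats the constant predictors. At $1/(\sqrt K-1)$, this can be impossible.

**Remark 4.** The benchmark in Theorem 2 needs to resist only single-sample attacks. For the 0–1 loss with $\mathrm{opt}_1=0$, the pairwise robust risk is $O(d\log(2n)/n)$, regardless of the attack and the number of classes. For example, let $\mathcal H$ consist of the same-leaf relations of all axis-parallel decision trees on $\mathbb R^p$, of any size. Its VC dimension on pairs is infinite, but $d\le2p$ because leaves are boxes.

### 4.3 Single-Sample Perturbations

When the gallery point is clean, no approximation factor is needed.

**Theorem 3.** *For every attack, every $\lambda$ and every $\epsilon\in(0,1/2]$, there is a learner that uses $d^{O(1)}(1/\epsilon)^{O(1/\epsilon)}$ examples and satisfies $\mathbb E\,\mathcal E_1(\hat h)\le\mathrm{opt}_1+\epsilon$ for every distribution.*

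The exponential dependence cannot be removed.

**Theorem 4.** *Let $\lambda=1$. For every sufficiently small $\epsilon$, there are a finite domain, an attack and a class with $\mathrm{gVC}(\mathcal H)\le1$ for which the guarantee of Theorem 3 requires $\exp(\Omega(\epsilon^{-1/8}))$ examples.*

The proofs are in Appendices D and E.

**Remark 5.** Perturbing zero, one or two members of a pair thus makes the worst-case agnostic sample complexity polynomial, exponential or infinite, respectively. Binary classification has no such transition.

## 5 Conclusions

The principle that robustness is statistically free does not extend from classification to metric learning. Pairwise perturbations destroy agnostic learnability at constant graph VC dimension, and the optimal approximation factor for the balanced error is asymptotically $\sqrt K$. Fast rates survive in the realizable case.

These are worst-case results. The hard classes are specially constructed, and our learners are improper and not computationally efficient. For the 0–1 loss, the optimal factor is located only between $(1+\sqrt2)/2$ and $1+\sqrt2$. The exponents in Theorems 3 and 4 also do not match.

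## References

[Ailon *et al.*, 2008] N. Ailon, M. Charikar, and A. Newman. Aggregating inconsistent information: Ranking and clustering. *JACM*, 55(5), 2008.

[Coregliano and Malliaris, 2024] L. N. Coregliano and M. Malliaris. High-arity PAC learning via exchangeability. arXiv:2402.14294, 2024.

[Erdős *et al.*, 1966] P. Erdős, A. Rényi, and V. T. Sós. On a problem of graph theory. *Studia Sci. Math. Hungar.*, 1, 1966.

[Fan, 1953] K. Fan. Minimax theorems. *PNAS*, 39(1), 1953.

[Fischer *et al.*, 2002] E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, and A. Samorodnitsky. Monotonicity testing over general poset domains. In *STOC*, 2002.

[Foster and Vohra, 1998] D. Foster and R. Vohra. Asymptotic calibration. *Biometrika*, 85(2), 1998.

[Hanneke and Shaeiri, 2026] S. Hanneke and A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.

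[Huai *et al.*, 2022] M. Huai, T. Zheng, C. Miao, L. Yao, and A. Zhang. On the robustness of metric learning: An adversarial perspective. *ACM TKDD*, 16(5), 2022.

[Januszkiewicz and Świątkowski, 2006] T. Januszkiewicz and J. Świątkowski. Simplicial nonpositive curvature. *Publ. Math. IHÉS*, 104:1–85, 2006.

[Kakade and Kalai, 2005] S. Kakade and A. Kalai. From batch to transductive online learning. In *NeurIPS*, 2005.

[Liang *et al.*, 2015] T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. In *COLT*, 2015.

[Livni and Mansour, 2019] R. Livni and Y. Mansour. Graph-based discriminators: Sample complexity and expressiveness. In *NeurIPS*, 2019.

[Mo *et al.*, 2022] Y. Mo, H. Chen, Y. Han, and H. Deng. Error bounds of adversarial bipartite ranking. *Neurocomputing*, 478, 2022.

[Montasser, 2026] O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.

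[Montasser *et al.*, 2019] O. Montasser, S. Hanneke, and N. Srebro. VC classes are adversarially robustly learnable, but only improperly. In *COLT*, 2019.

[Montasser *et al.*, 2022] O. Montasser, S. Hanneke, and N. Srebro. Adversarially robust learning: A generic minimax optimal learner and characterization. In *NeurIPS*, 2022.

[Mustafa *et al.*, 2022] W. Mustafa, Y. Lei, and M. Kloft. On the generalization analysis of adversarial learning. In *ICML*, 2022.

[Wen *et al.*, 2023] W. Wen, H. Li, H. Chen, R. Wu, L. Wu, and L. Zhu. Generalization bounds for adversarial metric learning. In *IJCAI*, 2023.

[Xiao *et al.*, 2024] J. Xiao, R. Sun, Q. Long, and W. J. Su. Bridging the gap: Rademacher complexity in robust and standard generalization. In *COLT*, 2024.

[Yin *et al.*, 2019] D. Yin, K. Ramchandran, and P. Bartlett. Rademacher complexity for adversarially robust generalization. In *ICML*, 2019.

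## A Proof of Lemma 1

The loss is
$$\varphi_\eta(g;x,y)=\eta_y\sup_{\mathcal U(x)}(1-g)+\lambda(1-\eta_y)\sup_{\mathcal U(x)}g,$$
which is lower semicontinuous on the compact set $\mathcal G$. For a set $T$ of indices, let $g_T\in\mathcal G$ minimize the total loss on the corresponding examples, chosen as a function of those examples alone. Let $\bar g$ be the average of $g_T$ over all $T\subseteq[n]$. Output $\hat g=\mathbf 1[\bar g>\xi]$ with $\xi$ uniform on $[0,1]$. Integrating over $\xi$ gives $\mathbb E\,\Phi_\eta(\hat g)=\mathbb E\,\Phi_\eta(\bar g)$.

Now take $n+1$ examples, and let $\bar g_{-i}$ be the average computed without example $i$. By exchangeability,
$$\mathbb E\,\Phi_\eta(\bar g)=\frac1{n+1}\mathbb E\sum_i\varphi_\eta(\bar g_{-i};x_i,y_i).$$
Condition on the examples. For each $i$, fix two points of $\mathcal U(x_i)$ that attain the two suprema for $\bar g_{-i}$ up to an arbitrarily small error. Let $l_i(g)\in[0,1]$ be the loss of $g$ evaluated at these points. It is affine in $g$ and at most $\varphi_\eta(g;x_i,y_i)$. For uniform $T\subseteq[n+1]$,
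$$\sum_il_i(\bar g_{-i})=2\,\mathbb E_T\sum_{i\notin T}l_i(g_T)\le(1+\theta)(n+1)\,\mathbb E_T\min_{\mathcal G}\hat\Phi_\eta+2\,\mathbb E_T\max_{g\in\mathcal G}Z_g,$$
where $Z_g=\sum_{i\notin T}l_i(g)-(1+\theta)\sum_{i\in T}l_i(g)$.

We bound the last term by an offset argument, as in Liang *et al.* [2015]. Since $Z_g$ is affine in the values of $g$ at $2n+2$ fixed points, its maximum is attained at one of at most $\Pi=m(2n+3)^d$ binary patterns. Let $s=\theta/5$. The inequality $e^t\le1+t+t^2$ for $|t|\le1$ gives
$$\tfrac12\big(e^{sl}+e^{-s(1+\theta)l}\big)\le1+\tfrac12sl(5s-\theta)=1\qquad(0\le l\le1).$$
Hence $\mathbb E_Te^{sZ_g}\le1$ and $\mathbb E_T\max_gZ_g\le(5/\theta)\ln\Pi$. This proves the bound. The last claim follows from $\mathbb E\,\hat\Phi_\eta=\Phi_\eta$. ∎

## B Proofs of Lemma 2 and Theorem 1

Each distribution will be supported on a maximal clique of a graph. The attacker makes a test pair look as though it could come from a nearby clique that is consistent with the same training sample. The main work is to let the correct hypothesis resolve this ambiguity while keeping the graph VC dimension bounded.

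### B.1 Flips and Pockets

We use the following theorem [Januszkiewicz and Świątkowski, 2006, Section 19]: for every $k\geq6$, finite $k$-large simplicial pseudomanifolds exist in every dimension. Here $k$-large means flag, with no induced cycle of length between $4$ and $k-1$. In terms of the 1-skeleton, for all $N\ge3$ and $L\ge6$ there is a nonempty finite graph $\Delta$ in which

- every maximal clique, called a *facet*, has $N$ vertices;
- every clique with $N-1$ vertices, called a *ridge*, has exactly two common neighbors;
- no induced cycle has length between $4$ and $L$.

Choose $N\geq3$ with $(1-1/N)(1-2/N)^n\ge1-\delta$. Set $R=3^{2^N}$ and $L=4R+6$.

A *flip* $\alpha=(a_\alpha,e_\alpha,b_\alpha)$ is a ridge $e_\alpha$ together with an ordering of its two common neighbors into a tail $a_\alpha$ and a head $b_\alpha$. These two vertices are nonadjacent, since no clique has $N+1$ vertices. Walks below may stay at a vertex for a step.

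**Lemma 3.** *Every walk of length at most $L-2$ between $a_\alpha$ and $b_\alpha$ meets $e_\alpha$.*

*Proof.* Otherwise, take a shortest path between them that avoids $e_\alpha$. It is induced and has length between $2$ and $L-2$. Each $p\in e_\alpha$ is adjacent to both ends. It is therefore adjacent to every vertex of the path, since a gap between consecutive neighbors of $p$ would give an induced cycle of length between $4$ and $L$. The second vertex of the path is then a third common neighbor of $e_\alpha$, a contradiction. ∎

A *pocket* of $\alpha$ of radius $t$ is a vertex set $B\ni b_\alpha$, disjoint from $N[a_\alpha]$, in which every vertex is joined to $b_\alpha$ by a path of length at most $t$ inside $B$. In particular, $B$ avoids $e_\alpha$. Two sets *touch* if they intersect or are joined by an edge. Write
$$\beta\prec\alpha\quad\text{if}\quad a_\beta\in e_\alpha\ \text{ and }\ e_\beta\cap N[a_\alpha]\subseteq e_\alpha.$$
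If $\beta\prec\alpha$, then $a_\alpha\notin e_\beta$, so $\alpha\prec\beta$ fails.

**Lemma 4.** *Let $\alpha\ne\beta$ be flips with $a_\alpha\simeq a_\beta$ and touching pockets $B_\alpha,B_\beta$ of radius $R$. After possibly exchanging $\alpha$ and $\beta$, we have $\beta\prec\alpha$ and $B_\beta\cap N[a_\alpha]=\emptyset$.*

*Proof.* The set $B=B_\alpha\cup B_\beta$ induces a connected graph of diameter at most $4R+1$, and it avoids $N[a_\alpha]\cap N[a_\beta]$. Suppose it meets both $N[a_\alpha]$ and $N[a_\beta]$. Then $a_\alpha\ne a_\beta$, and neither lies in $B$. A shortest path in $B$ between the two neighborhoods, together with $a_\beta$ and $a_\alpha$, is an induced cycle of length between $4$ and $4R+4$. This is impossible, so we may assume $B\cap N[a_\alpha]=\emptyset$.

There is then a walk of length at most $2R+1$ from $b_\alpha$ to $b_\beta$ that avoids $e_\alpha$. If $p\in e_\beta\cap N[a_\alpha]$, extend this walk through $p$ to $a_\alpha$. Lemma 3 gives $p\in e_\alpha$.

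Also $e_\beta\ne e_\alpha$, since otherwise $a_\beta=b_\alpha\not\simeq a_\alpha$. Choose $p\in e_\beta\setminus e_\alpha$ and extend the walk through $p$ and $a_\beta$ to $a_\alpha$. Lemma 3 gives $a_\beta\in e_\alpha$. ∎

### B.2 A Decoder That Is Simple in Each Argument

**Lemma 5.** *There are bits $\psi_v(u,\alpha)$, defined for every facet $v$, flip $\alpha$ and clique $u\ni a_\alpha$, such that:*

*(a) $\psi_v(u,\alpha)=0$ if $a_\alpha\in v$, and $\psi_v(u,\alpha)=1$ if $b_\alpha\in v$.*

*(b) For a fixed clique $u$, the functions $\alpha\mapsto\psi_v(u,\alpha)$, indexed by $v$, have VC dimension at most one.*

*(c) For a fixed ridge $e$, the functions $(u,\alpha)\mapsto\psi_v(u,\alpha)$ on pairs with $e_\alpha=e$ have VC dimension at most one.*

*Proof.* For each flip $\alpha$, list the subsets of $e_\alpha$ as $I_0=\emptyset,I_1,\dots$ in nondecreasing order of size. We define sets $B(\alpha,I_j)$ by induction on $j$, for all flips at once. Put $B(\alpha,\emptyset)=\{b_\alpha\}$. For $j\ge1$, let $B(\alpha,I_j)$ be the union of $B(\alpha,I_{j-1})$ with all the sets
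$$B(\beta,I_j\cap e_\beta)\quad\text{that touch }B(\alpha,I_{j-1}),\quad\text{where }\beta\prec\alpha\text{ and }a_\beta\in I_j.\tag{2}$$
Since $a_\beta\notin e_\beta$, the set $I_j\cap e_\beta$ is smaller than $I_j$. Its index in the list of $\beta$ is therefore below $j$, so the definition is valid.

By induction, $B(\alpha,I_j)$ is a pocket of $\alpha$ of radius $t_j=3t_{j-1}+1=(3^j-1)/2\le R$. Indeed, each set in (2) avoids $N[a_\alpha]$ by Lemma 4 and the asymmetry of $\prec$.

For a clique $u\ni a_\alpha$, write $B_u(\alpha)=B(\alpha,u\cap e_\alpha)$. We claim that
$$a_\alpha,a_\beta\in u,\quad\beta\prec\alpha,\quad B_u(\beta)\text{ touches }B_u(\alpha)\quad\Longrightarrow\quad B_u(\beta)\subseteq B_u(\alpha).\tag{3}$$
Use induction on the size of $I_j=u\cap e_\alpha$. Since $u\subseteq N[a_\alpha]$, every $\gamma\prec\alpha$ with $a_\gamma\in u$ satisfies
$$a_\gamma\in I_j\quad\text{and}\quad u\cap e_\gamma=I_j\cap e_\gamma\subsetneq I_j.$$
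If $B_u(\beta)$ touches $B(\alpha,I_{j-1})$, it is one of the sets in (2), and we are done. Otherwise it touches a set $B_u(\gamma)$ from (2), with $\gamma\ne\beta$. By Lemma 4 and the induction hypothesis, $B_u(\beta)$ and $B_u(\gamma)$ are nested. The inclusion $B_u(\gamma)\subseteq B_u(\beta)$ would make $B_u(\beta)$ touch $B(\alpha,I_{j-1})$. Hence $B_u(\beta)\subseteq B_u(\gamma)\subseteq B_u(\alpha)$, proving (3).

Define
$$\psi_v(u,\alpha)=\mathbf 1[v\cap B_u(\alpha)\ne\emptyset].$$
Part (a) holds because a pocket contains $b_\alpha$ and avoids $N[a_\alpha]$.

For (b), suppose some facet meets both $B_u(\alpha)$ and $B_u(\beta)$. Then these sets touch, so they are nested by Lemma 4 and (3). One of the patterns $(0,1)$ and $(1,0)$ is therefore missing.

For (c), the sets $B(\alpha,I_j)$ of one flip form a chain, so two arguments with the same flip are not shattered. Pockets of the two opposite flips on $e$ cannot touch, by Lemma 3. For such arguments the pattern $(1,1)$ is missing. ∎

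### B.3 The Hypothesis Class

Call the unordered pair $\sigma=\{a_\alpha,b_\alpha\}$ a *site*. By Lemma 3, its ridge $e_\sigma$ is exactly the set of common neighbors of its two vertices. Thus sites and ridges determine each other.

No three vertices $a,b,b'$ form sites pairwise. Otherwise, choose $p\in e_{\{a,b'\}}\setminus e_{\{a,b\}}$ and $p'\in e_{\{b,b'\}}\setminus e_{\{a,b\}}$. The walk $a,p,b',p',b$ would avoid $e_{\{a,b\}}$, contradicting Lemma 3.

Let $\Lambda$ be the graph on pairs $(a,c)$, with $a$ a vertex of $\Delta$ and $c\in[K]$, in which $(a,c)$ and $(b,c')$ are adjacent when $\{a,b\}$ is a site and $c\simeq c'$ in $\Gamma$. It is triangle-free. Let $\mathcal S$ be its set of cliques: the empty set, the singletons and the edges. A clique will represent the possible origins of a perturbed point.

**A relation on cliques.** Fix a linear order on $\mathcal S$. For each facet $v$, we define $\kappa_v:\mathcal S^2\to\{0,1\}$. If $S$ or $S'$ is empty, set $\kappa_v(S,S')=\mathbf 1[S=S']$. Otherwise, select an element of one of the two cliques, and output $1$ exactly when its class occurs in the other clique. The selection is made as follows, where $\sigma,\sigma'$ denote the sites of $S,S'$ when both are edges.

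1. If one clique is a singleton, select its element.
2. If $\sigma=\sigma'$, select from the later clique the element whose vertex lies in $v$. If there is none, use a fixed default vertex of $\sigma$.
3. Suppose $\sigma\ne\sigma'$ and each site has a vertex in the ridge of the other. Let $S'$ be the later clique, and let $\alpha$ be the unique flip with site $\sigma'$ and tail in $e_\sigma$. Select the element of $S'$ with vertex $b_\alpha$ if $\psi_v(e_\sigma,\alpha)=1$, and the one with vertex $a_\alpha$ otherwise.
4. In the remaining case, the pairs $(a,a')\in\sigma\times\sigma'$ with $a\simeq a'$ all share their first entry or all share their second. Select the element with that shared vertex, by a choice that depends only on $\{S,S'\}$. If there is no such pair, make any fixed choice.

To justify case 4, suppose its assertion fails. Then we can write $\sigma=\{a,b\}$ and $\sigma'=\{a',b'\}$ with $a\simeq a'$ and $b\simeq b'$. For $p\in e_{\sigma'}\setminus e_\sigma$, the walk $a,a',p,b',b$ must meet $e_\sigma$. So $\sigma'$ has a vertex in $e_\sigma$. By symmetry, we are in case 3.

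The relation $\kappa_v$ is symmetric and reflexive. Suppose $(a,c)\in S$ and $(a',c')\in S'$ with $a,a'\in v$. In every case, the rule selects $(a,c)$ from $S$ or $(a',c')$ from $S'$; case 3 uses Lemma 5(a). Classes within one clique are equal or adjacent in $\Gamma$. Therefore
$$\kappa_v(S,S')=1\ \text{ if }c=c',\qquad\kappa_v(S,S')=0\ \text{ if }c\not\simeq c'.\tag{4}$$

Now fix $S$. The value $\kappa_v(S,S')$ depends on $v$ only for $S'$ in three groups. In case 2 it is a function of a single bit determined by $v$ and $\sigma$. In case 3 with $S'$ later, Lemma 5(b) applies. In case 3 with $S$ later, Lemma 5(c) applies. A shattered set thus contains at most one element from each group, so
$$\mathrm{VC}\big(\{\kappa_v(S,\cdot)\}_v\big)\le3.\tag{5}$$

**Realization by norm balls.** Place the vertices of $\Lambda$ in a finite-dimensional $\ell_r$ space so that adjacent vertices are at distance $2\rho$ and all other pairs are farther apart. For $r<\infty$, rescale the edge-incidence vectors, after padding them with private coordinates to have equally many ones. For $r=\infty$, rescale the rows of the distance matrix of the metric that is $1$ on edges and $2$ on non-edges.

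Choose $\rho'>\rho$ such that nonadjacent vertices are more than $2\rho'$ apart. For every point $z$ and every $t\in[\rho,\rho']$, the set
$$S_t(z)=\{x\in\Lambda:\|z-x\|_r\le t\}$$
belongs to $\mathcal S$. Let $w(z)\in\mathbb R^{\mathcal S}$ be the law of $S_t(z)$ for $t$ uniform on $[\rho,\rho']$. The map $w$ is Lipschitz. The support of $w(z)$ is a chain, and the only edge it can contain is $S_{\rho'}(z)$.

**Realization by embeddings.** The matrix $G_v=\kappa_v+|\mathcal S|I$ is positive definite, so write $G_v=W_v^\top W_v$. Its entries depend on $v$ only at pairs of distinct edges. Hence $w(z)^\top G_vw(z)$ does not depend on $v$, and it lies in $[1,1+|\mathcal S|]$. With $\zeta=1/(1+|\mathcal S|)$, define
$$\phi(z)=\frac{w(z)}{\sqrt{(2-\zeta)\,w(z)^\top G_vw(z)}},\qquad f_v=W_v\phi.$$
The map $\phi$ is Lipschitz and independent of $v$. The induced hypothesis satisfies $h_v(z,z')=1$ exactly when the cosine between $f_v(z)$ and $f_v(z')$ is at least $\zeta/2$.

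For fixed $z,z'$, this cosine depends on $v$ only through the bit $\kappa_v(S_{\rho'}(z),S_{\rho'}(z'))$. So (5) gives assertion 1 of Lemma 2.

Let $P_v$ draw $a$ uniformly from $v$, draw $c\sim\pi$ independently, and return the point $(a,c)$ with class $c$. If $z\in\mathcal U(x)$ for a vertex $x$ of $\Lambda$, every clique in the support of $w(z)$ contains $x$. Apply (4) to any perturbations of two examples from $P_v$. For equal classes, the cosine is at least $\zeta$. For distinct nonadjacent classes, the two supports are disjoint by reflexivity, and the cosine is $0$. This proves assertion 2.

### B.4 Every Learner Fails

Consider triples $\omega=(v,a,a')$, where $a\ne a'$ lie in the facet $v$. Replace $a$ by the other common neighbor $b$ of $v\setminus\{a\}$. In the resulting facet, replace $a'$ by $b'$ in the same way. This gives a triple $\tilde\omega=(\tilde v,b,b')$ such that $\{a,b\}$ and $\{a',b'\}$ are sites and
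$$v\setminus\{a,a'\}=\tilde v\setminus\{b,b'\}.$$
Undoing the two flips in reverse order shows that $\omega\mapsto\tilde\omega$ is a bijection.

With probability $p_0=(1-2/N)^n$, a sample from $P_v$ avoids $a$ and $a'$. With the same probability, a sample from $P_{\tilde v}$ avoids $b$ and $b'$. The two conditional sample laws coincide.

For $t=(c,c_1,c_2)$ in the support of $\mu$, let $z$ be the midpoint of $(a,c)$ and $(b,c_1)$. Let $z'$ be the midpoint of $(a',c)$ and $(b',c_2)$. Let $F(\omega,t)$ be the probability, under the common conditional law, that $\hat h(z,z')=1$.

Rejecting $(z,z')$ is a robust error on the pair $((a,c),(a',c))$ under $P_v$. Accepting it is a robust error on the pair $((b,c_1),(b',c_2))$ under $P_{\tilde v}$. Sum the learner's expected risk over all facets. By the first inequality in (1), false rejections contribute at least
$$\frac{p_0}{N^2}\sum_\omega\sum_t\mu(t)\big(1-F(\omega,t)\big).$$
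By the second inequality in (1) and the bijection, false acceptances contribute at least
$$\frac{p_0}{N^2}\sum_\omega\sum_t\mu(t)F(\omega,t).$$
There are $N(N-1)$ triples per facet. The average risk over facets is therefore at least $p_0(1-1/N)|\mu|\ge(1-\delta)|\mu|$. This completes the proof of Lemma 2. ∎

### B.5 Proof of Theorem 1

Identify $[K]$ with the projective plane over $\mathbb F_q$, and write $c\perp c'$ when the standard dot product vanishes. Each point is orthogonal to $q+1$ points, and any two distinct points have exactly one common orthogonal point. Let $\Gamma$ join distinct orthogonal points. This is the polarity graph of Erdős *et al.* [1966].

Take $\pi$ uniform and $\lambda=1/(K-1)$. Give mass $\lambda/K^2$ to each triple with $c_1\ne c_2$ and $c\perp c_1,c_2$. Each $c$ starts $q(q+1)=K-1$ such triples, so (1) holds with equality and $|\mu|=1/K$. By Lemma 2, the learner's expected balanced error is at least $1-\delta$ under some $P_v$. The hypothesis $h_v$ has no false rejections, and its false acceptance rate is at most $(q+1)/(K-1)=1/q$. ∎

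## C Proofs of Theorem 2 and Corollary 1

**Theorem 2.** Let $p_c=P(y=c)$. We charge every error of $\hat h$ to a class. A class that is not kept is charged $p_c^2$ for its false rejections. Classes without an anchor cost at most $\sum_cp_c^2(1-p_c)^n\le1/n$ in expectation.

Condition on the first two parts of the sample, and fix an anchored class with mass $p=p_c$. Let $a$ be the mass of examples in class $c$ that can be perturbed to $g_c=0$. Let $b$ be the mass of other examples that can be perturbed to $g_c=1$. Put
$$u=A\Phi_c(g_c)=A(a+\lambda b),\qquad M=\max(p,u).$$

If $c$ is kept, its false rejections have mass at most $2pa$, and the false acceptances that it causes have mass at most $2pb+b^2$. Since $A^2=2A+1/\lambda$, its charge is at most
$$2pa+\lambda(2pb+b^2)\le\frac2Apu+\Big(1-\frac2A\Big)u^2\le uM.$$
Call the decision correct if $c$ is kept exactly when $u<p$. A correct decision costs at most $pu$. A wrong one costs at most $M^2=pu+M|u-p|$.

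The validation variable $A\varphi_c(g_c;x,y)-\mathbf 1[y=c]$ has mean $u-p$, absolute value at most $A$, and second moment at most $2AM$. Chernoff's method with parameter $|u-p|/(4AM)$ bounds the probability of a wrong decision by $\exp(-n(u-p)^2/(8AM))$. The expected charge beyond $pu$ is thus at most
$$M|u-p|\exp\Big(-\frac{n(u-p)^2}{8AM}\Big).$$
If $p/2\le u\le2p$, this is at most $CM\sqrt{AM/n}\le\theta pu+CAp/(\theta n)$. Otherwise $|u-p|\ge M/2$, and it is at most $M^2e^{-nM/(32A)}\le CA^2/n^2$.

There are at most $n$ anchored classes. Summing gives
$$\mathbb E\,\mathcal E_2(\hat h)\le(1+\theta)A\;\mathbb E\sum_{c\text{ anchored}}p_c\Phi_c(g_c)+\frac{CA^2}{\theta n}.$$
Given that $c$ is anchored, $x_c$ has law $P(\cdot\mid y=c)$. Lemma 1 therefore bounds the last expectation by
$$(1+\theta)\mathcal E_1(h)+\frac{Cd\ln(2n)}{\theta n}$$
for every $h\in\mathcal H$. Take the infimum over $h$ and replace $\theta$ by $\theta/3$. ∎

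**Corollary 1.** The upper bounds follow from Theorem 2 with $\theta=n^{-1/2}$. For $\lambda=1/(K-1)$ we have $A=\sqrt K+1$.

For the lower bound on $\tau_K$, take any prime power $q$ with $K'=q^2+q+1\le K$. Use the graph and triples of Appendix B.5 on $K'$ classes, give each triple mass $\lambda/K^2$, and leave the other classes isolated. Then (1) holds, and
$$|\mu|=\frac{\lambda K'(K'-1)}{K^2},\qquad\mathrm{opt}_2\le\frac{\lambda K'(q+1)}{K^2}.$$
Lemma 2 gives $\tau_K\ge q$. If $K'=K$, then $q>\sqrt K-1$. In general, the prime number theorem allows $q=(1-o(1))\sqrt K$.

For $\tau(\lambda)$, let $f=A-2$, so that $\lambda(2f+f^2)=1$. Let $\Gamma$ be a star whose center has mass $p=1/(1+f)$ and whose $k$ leaves each have mass $pf/k$. Put $\mu(\text{center},c_1,c_2)=\lambda\pi_{c_1}\pi_{c_2}$ for all $c_1\ne c_2$. Then
$$|\mu|=\lambda p^2\big(2f+f^2(1-1/k)\big)\le p^2,\qquad\mathrm{opt}_2\le2\lambda p^2f.$$
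So (1) holds, and the ratio is at least $1+\frac f2(1-1/k)$, which tends to $A/2$. For $k=2$ and $\lambda=1$, it exceeds $1.1$. ∎

## D Proof of Theorem 3

The learner forecasts the class of the gallery point and then trains a robust pointwise predictor for that forecast. We obtain the forecaster by the minimax argument used for calibration, due to Hart (see Foster and Vohra [1998]), in a transductive online game [Kakade and Kalai, 2005].

**Step 1: finitely many gallery classes.** Draw $\lceil1/\epsilon\rceil$ examples. Let $\mathcal Y_0$ consist of the classes seen and a new symbol $\star$. Replace every unseen gallery class by $\star$, which differs from every query class. This changes the risk of every predictor by at most $\sum_{c\text{ unseen}}p_c^2$, whose expectation is at most $\epsilon$. We work with this modified risk, and write $K=|\mathcal Y_0|=O(1/\epsilon)$.

**Step 2: two tables.** Let $\mathcal N$ be an $\epsilon$-net, in $\ell_1$, of the distributions on $\mathcal Y_0$, with $|\mathcal N|\le(3/\epsilon)^K$. Choose $m$ and then $s$, as small as possible, so that
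$$2K|\mathcal N|\sqrt{2m\ln(2(m+1)^d)}\le\epsilon m,\qquad10\ln(m(2s+3)^d)\le\epsilon^2(s+1).\tag{6}$$

Fix gallery points $x'_1,\dots,x'_m$, and write $h_j=h(\cdot,x'_j)$. For $\eta\in\mathcal N$, let $\hat g_\eta$ be the output of Lemma 1 on $s$ examples. For $c\in\mathcal Y_0$ and $\mathbf y\in\mathcal Y_0^m$, define
$$L(\eta,c)=\mathbb E\,\Phi_c(\hat g_\eta),\qquad B(\mathbf y)=\mathbb E\inf_{h\in\mathcal H}\frac1m\sum_j\hat\Phi_{y_j}(h_j).$$
Lemma 1 with $\theta=\epsilon$, and unbiasedness of $\hat\Phi$, give
$$\sum_c\eta_cL(\eta,c)\le\mathbb E\min_{\mathcal G}\hat\Phi_\eta+2\epsilon,\qquad B(\mathbf y)\le\inf_h\frac1m\sum_j\Phi_{y_j}(h_j).\tag{7}$$

**Step 3: a finite game.** An opponent fixes $\mathbf y$. In round $j$, a forecaster chooses $\eta_j\in\mathcal N$ and then sees $y_j$. Its regret is
$$\frac1m\sum_jL(\eta_j,y_j)-B(\mathbf y).$$
We claim that this game has value at most $7\epsilon$. By von Neumann's theorem, it suffices to answer a known distribution over $\mathbf y$. Let $\bar\eta_j$ be the conditional law of $y_j$ given the past, and choose $\eta_j$ within $\epsilon$ of it.

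Condition on the examples and the subset $T$ defining $\hat\Phi$, which are independent of $\mathbf y$. Fix $\eta\in\mathcal N$. Replacing each supremum in $\hat\Phi_c$ by an average over a finitely supported distribution of perturbations gives an affine function $\Psi_{\eta,c}$ with $0\le\Psi_{\eta,c}\le\hat\Phi_c\le2$. The sum $\sum_c\eta_c\Psi_{\eta,c}(g)$ is affine in these distributions, and it is affine and continuous in $g$ on the compact convex set $\mathcal G$. The minimax theorem [Fan, 1953] therefore lets us choose the distributions, independently of $\mathbf y$, so that
$$\sum_c\eta_c\Psi_{\eta,c}(g)\ge\min_{\mathcal G}\hat\Phi_\eta-\epsilon\quad\text{for all }g\in\mathcal G.$$

Let $\xi_{j,\eta,c}=\mathbf 1[\eta_j=\eta](\bar\eta_{j,c}-\mathbf 1[y_j=c])$. These are martingale differences in $j$, bounded by one. For every $h\in\mathcal H$,
$$\sum_j\hat\Phi_{y_j}(h_j)\ge\sum_j\Psi_{\eta_j,y_j}(h_j)\ge\sum_j\Big(\min_{\mathcal G}\hat\Phi_{\eta_j}-3\epsilon\Big)-\sum_{\eta,c}\sum_j\xi_{j,\eta,c}\Psi_{\eta,c}(h_j).\tag{8}$$

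Each $\Psi_{\eta,c}(g)$ is a constant plus a finite sum $\sum_z\nu(z)g(z)$ with $\|\nu\|_1\le2$. The constant contributes mean zero to the last term of (8). For a fixed $z$, the vector $(h(z,x'_j))_j$ takes at most $(m+1)^d$ values as $h$ varies. Azuma's bound on exponential moments gives
$$\mathbb E\sup_h\Big|\sum_j\xi_{j,\eta,c}\,h(z,x'_j)\Big|\le\sqrt{2m\ln(2(m+1)^d)}.$$
By (6), the expected supremum over $h$ of the double sum in (8) is at most $\epsilon m$. Combining (7), (8) and $\|\eta_j-\bar\eta_j\|_1\le\epsilon$ yields
$$\mathbb E\,B(\mathbf y)\ge\mathbb E\,\frac1m\sum_jL(\eta_j,y_j)-7\epsilon,$$
which proves the claim.

**Step 4: the learner.** To define $\hat h(\cdot,x')$, insert $x'$ at a uniformly random position $J$ among $m-1$ labelled training points. Use these $m$ points as the gallery points.

Every entry of $L$ and $B$ is the mean of a variable in $[0,2]$ that can be sampled using $s+1$ fresh examples. With $O(\epsilon^{-2}\ln(K|\mathcal N|+K^m))$ independent batches, we estimate all entries with expected maximum error at most $\epsilon$. An optimal strategy for the estimated game then has expected true regret at most $11\epsilon$.

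Run this strategy on $y_1,\dots,y_{J-1}$ to obtain $\eta_J$. Set $\hat h(\cdot,x')=\hat g_{\eta_J}$, trained on $s$ further examples. The same data and random bits are used for every $x'$.

When $(x',y')\sim P$, the $m$ labelled gallery points are i.i.d. and independent of $J$. The expected modified risk is therefore
$$\mathbb E\,L(\eta_J,y_J)=\mathbb E\,\frac1m\sum_jL(\eta_j,y_j)\le\mathbb E\,B(\mathbf y)+11\epsilon.$$
By (7) and Step 1, $\mathbb E\,\mathcal E_1(\hat h)\le\mathrm{opt}_1+13\epsilon$. The total sample size is $d^{O(1)}(1/\epsilon)^{O(1/\epsilon)}$. Rescaling $\epsilon$ completes the proof. ∎

## E Proof of Theorem 4

We use induced matchings of Ruzsa–Szemerédi type, adapting the grid construction of Fischer *et al.* [2002].

**The domain.** Let $k\ge3$ be odd. Hoeffding's inequality and greedy selection give $M\ge e^{k/8}/2$ vectors $u_j\in\{\pm1\}^k$ with $|\langle u_i,u_j\rangle|<k/2$ for $i\ne j$. Let $G$ consist of the vectors with odd integer coordinates of absolute value at most $2k+1$. For $a\in G$, the number $\langle u_j,a\rangle$ is odd. Put $s_j(a)=\mathbf 1[\langle u_j,a\rangle>0]$.

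A *$j$-edge* is a pair $\{w+u_j,w-u_j\}$, where $w$ has even coordinates in $[-2k,2k]$ and $\langle u_j,w\rangle=0$. The $j$-edges are disjoint, and their ends have inner products $k$ and $-k$ with $u_j$. For uniform $w$ with even coordinates in this range, zero is the most likely of the $2k^2+1$ values of $\langle u_j,w\rangle$. So the number of $j$-edges is at least
$$\frac{(2k+1)^k}{2k^2+1}\ge\frac{|G|}{6k^2}.$$
An $i$-edge with $i\ne j$ changes $\langle u_j,\cdot\rangle$ by less than $k$. Hence, at either end of a $j$-edge, it is the only edge across which $s_j$ changes.

The domain consists of $[M]$, two copies $a,\bar a$ of each grid point, and all edges. Let $\mathcal U(\bar a)$ consist of $\bar a$, $a$ and the edges at $a$. For every other $x$, let $\mathcal U(x)=\{x\}$.

**The distributions.** Put
$$\gamma=\frac1{60k^2(2k+1)},\qquad p=\frac34-\frac1{40k}.$$
The classes are $0$, the pairs $(i,\pm1)$ for $i\in[k]$, and two filler classes. For $b\in\{\pm1\}^M$, the distribution $P_b$ chooses each of the following with probability $1/2$.

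- The point is a uniform $j\in[M]$. Its class is $0$ with probability $2/3+\gamma b_j$, each $(i,u_{j,i})$ with probability $1/(6k)$, and the first filler otherwise.
- For uniform $a\in G$, the point is $\bar a$ with probability $\gamma$ and $a$ otherwise. Its class is $0$ with probability $p$, each $(i,\pm1)$ with probability $\frac1{10k}\big(1\pm\frac{a_i}{2k+1}\big)$, and the second filler otherwise.

Two grid points share a class with probability at least $p^2>1/2$. Two points of $[M]$ share a class with probability at most $(2/3+\gamma)^2+1/(36k)+(1/6+\gamma)^2<1/2$. A copy of $a$ and the point $j$ share a class with probability
$$\tfrac12+\gamma\big(\langle u_j,a\rangle+pb_j\big).\tag{9}$$

**The hypotheses.** Consider the conditional risk of a binary function $g$ when the query is a grid point and the gallery point is $j$. Let $V_j(g)$ be its average over $b_j=\pm1$, and let $g_j$ minimize $V_j$.

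We must have $g_j(a)=s_j(a)$. Indeed, correcting this value saves at least $2\gamma(1-\gamma)/|G|$ at $a$ and loses at most $\gamma/|G|$ at $\bar a$. The averaged loss at $\bar a$ is then $1/2-\gamma|\langle u_j,a\rangle|$ if $g_j$ is constant on $\mathcal U(\bar a)$, and $1$ otherwise. So we may assume that $g_j(\bar a)=s_j(a)$, and that each edge whose ends have the same value of $s_j$ receives that value. On each $j$-edge, exactly one end now has a constant prediction on its perturbation set. The value on the edge decides which one.

Let $h_b(\cdot,j)$ agree with $g_j$ outside $[M]$, except that it equals $\mathbf 1[b_j=1]$ on the $j$-edges. Extend $h_b$ symmetrically. Set it to $1$ on pairs outside $[M]$, and to the equality relation on $[M]$. With one argument fixed, $h_b$ depends on at most one bit of $b$. Thus $\mathcal H=\{h_b\}$ has graph VC dimension at most one.

**The gap.** Draw $b$ uniformly. By (9), $h_b$ preserves the more valuable end of every $j$-edge, lowering the loss there by $p\gamma$. Its average conditional risk on grid queries against $j$ is therefore at most
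$$V_j(g_j)-\frac{p\gamma^2}{6k^2}.$$
With probability at least $1-n/M$, the sample does not contain the point $j$, and conditionally on this event it is independent of $b_j$. The learner's corresponding risk is thus at least $V_j(g_j)-n/M$.

Pairs with a grid query and a gallery point in $[M]$ have total probability $1/4$. On all other pairs, $h_b$ attains the clean Bayes risk, except on the diagonal of $[M]^2$, which has probability at most $1/M$. The learner's average excess risk is consequently at least
$$\frac{p\gamma^2}{24k^2}-\frac{n+1}M.$$
The first term is $\Theta(k^{-8})$. Choose $k=\Theta(\epsilon^{-1/8})$ so that it is at least $2\epsilon$. Excess risk at most $\epsilon$ then requires $n+1\ge\epsilon M=\exp(\Omega(\epsilon^{-1/8}))$. ∎
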